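\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}

\title{Learning Fine Classes from a Single Coarse Bit}
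\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fotakis, Kalavasis, Kontonis and Tzamos showed that coarse labels can replace fine ones when the coarsening is information preserving. A fixed taxonomy never has this property: if annotators only say ``cat'' or ``dog'', no averaging of their answers separates two breeds. We show that the breeds can nevertheless be learned in polynomial time.

We consider $k$-class linear classifiers on Gaussian features, with Gaussian noise of unknown covariance on the scores (the multinomial probit model). Suppose that the model is well conditioned and that its classes are split arbitrarily into two groups of size at least three. Seeing only the group of each example, our algorithm recovers all weights, all biases and the noise covariance, up to scale and the names of the classes. For general partitions, its running time is polynomial in the dimension, the number of classes, the condition number and a geometric visibility parameter. For noiseless scores we also learn the correctly named classifier under any coarsening that separates each pair of classes with non-negligible probability. The same algorithm handles partial labels and random classification noise, for which worst-case weights are known to require statistical query complexity $d^{\Omega(k)}$.
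\end{abstract}

\section{Introduction}

Annotators often know less than the classifier we hope to train. Most people can tell a cat from a dog, but few can name the breed. Fotakis, Kalavasis, Kontonis and Tzamos~\cite{FKKT21} modeled this by drawing a random partition of the $k$ fine labels and revealing only the cell that contains the true one. They proved that every statistical query (SQ) algorithm can be run on such data if the partitions are \emph{information preserving}, that is, if the distribution of the observed cell stably determines the distribution of the fine label.

This condition forces the indicator vectors of the cells to span $\R^k$. It therefore fails for every fixed taxonomy that merges two classes, and for every list of fewer than $k-1$ binary attributes. Yet a fixed taxonomy is exactly what is available in applied work that tries to extract fine structure from coarse supervision, e.g.,~\cite{TSD20}. The theoretical evidence for this regime has been negative. Statistically, a split of the labels into two large groups is the example that \cite{FKKT21} give of a hopeless instance; see also~\cite{ZCS19}. Computationally, even when partial labels do determine the classifier, learning a $k$-class linear classifier on $d$-dimensional Gaussian features has SQ complexity $d^{\Omega(k)}$~\cite{DIKZ25}.

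We show that, for linear models on Gaussian features, both obstacles disappear once the model is non-degenerate.

\subsection{Our Model and Results}

We use the coarsening process of \cite{FKKT21}, with fine labels produced by linear scores.

\begin{definition}[Coarsely Labeled Linear Model]\label{def:model}
Let $k\ge3$, let $W\in\R^{k\times d}$ have rows $w_1,\dots,w_k$, let $b\in\R^k$, and let $\Sigma\succeq0$ be a $k\times k$ matrix. Write $s_i(x)=w_i\cdot x+b_i$. Let $\pi$ be a distribution over partitions of $[k]$. An example is generated as follows.
\begin{enumerate}
\item Draw $x\sim\N(0,I_d)$, $\zeta\sim\N(0,\Sigma)$ and a partition from $\pi$, independently.
\item The fine label is $z=\argmax_i\,(s_i(x)+\zeta_i)$.
\item The learner sees $(x,S)$, where $S$ is the cell that contains $z$.
\end{enumerate}
\end{definition}

The learner knows none of $W,b,\Sigma,\pi$. The case $\Sigma=0$ is a multiclass linear classifier, and the general case is multinomial probit regression. Subtracting the average noisy score from all scores does not change $z$, so we always assume $W^T\one=0$, $b\cdot\one=0$ and $\Sigma\one=0$. Replacing $(W,b,\Sigma)$ by $(\lambda W,\lambda b,\lambda^2\Sigma)$ with $\lambda>0$ does not change $z$ either.

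\begin{definition}[Condition Number]\label{def:kappa}
The model is \emph{$\kappa$-conditioned} if, after such a rescaling,
\[
\|\xi\|\le\|W^T\xi\|\le\kappa\|\xi\|\ \text{ for all }\xi\perp\one,\qquad \|b\|_\infty\le\kappa,\qquad \Sigma\preceq\kappa^2I .
\]
\end{definition}

In particular the weights are affinely independent, so $k\le d+1$. Our main theorems depend polynomially on $\kappa$, which makes the assumption mild when $k\le d$. Indeed, take arbitrary parameters of norm at most one and add independent $\N(0,\rho^2)$ noise, $\rho\le 1$, to the entries of $W$. Then $\kappa=\poly(d/\rho)$ with probability $99\%$~\cite{SST06}.

\begin{question}\label{q:main}
Can the fine model be learned in polynomial time from a coarsening that is not information preserving, such as one fixed split of the classes into two groups?
\end{question}

\begin{inftheorem}[One Coarse Bit Suffices]
Let $\kappa$ be a constant, and split the $k$ classes in any way into two groups with at least three classes each. From examples labeled only by their group, we can recover $W$, $b$ and $\Sigma$ to accuracy $\eps$, up to scale and a permutation of the classes, in time $\poly(d,k,1/\eps)$.
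\end{inftheorem}

Thus we recover even the boundaries between classes of the same group, across which the observed label never changes. Some lower bound on the group sizes is needed. If class $1$ is alone in its group and $\Sigma=0$, then each difference $s_j-s_1$ can be rescaled separately without affecting the data.

The formal statement (Corollary~\ref{cor:bit}) follows from a theorem for all $\kappa$ and $\pi$. Let $W^+$ be the pseudoinverse of $W$ and let $X=x+W^+\zeta$, so that $z=\argmax_i s_i(X)$. Let $F_{ij}$ be the \emph{facet} on which $s_i$ and $s_j$ tie for the maximum, and $F_{ijl}$ the \emph{ridge} on which three scores do. Let $m_{ij}$ and $m_{ijl}$ be the integrals of the density of $X$ over these sets, with respect to $(d-1)$- and $(d-2)$-dimensional volume. Finally, let $\pi_{ij}$ be the probability that a partition drawn from $\pi$ puts $i$ and $j$ in different cells.

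\begin{definition}[Visible Model]\label{def:visible}
Let $G_\beta$ be the graph on $[k]$ whose edges are the pairs with $\pi_{ij}m_{ij}\ge\beta$. The model is \emph{$\beta$-visible} if
\begin{enumerate}
\item $G_\beta$ is $3$-vertex-connected, and
\item every two non-adjacent classes $j,l$ have a common neighbor $i$ with $m_{ijl}\ge\beta$.
\end{enumerate}
\end{definition}

\begin{theorem}[Recovering the Fine Model]\label{thm:recover}
There is an algorithm that, given $k,\kappa,\beta,\eps,\delta$ and coarse examples from a $\kappa$-conditioned, $\beta$-visible model, uses $\poly(d,\kappa,1/\beta,1/\eps,1/\delta)$ examples and time and outputs $(\wh W,\wh b,\wh\Sigma)$ with the following guarantee. With probability at least $1-\delta$, after a permutation of the classes,
\[
\|\wh W-\lambda W\|_F+\|\wh b-\lambda b\|+\|\wh\Sigma-\lambda^2\Sigma\|_F\le\eps,\qquad\lambda=1/\|W\|_F,
\]
and the laws of $(x,z)$ under the two models are within total variation distance $\eps$. If it is known that $\Sigma=0$, the second condition of Definition~\ref{def:visible} is not needed.
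\end{theorem}

Fine labels are then needed only to name the recovered classes. When $\Sigma=0$, the classes missed by $n$ fine examples have expected total mass at most $k/n$. So $O(k/\eps)$ fine labels suffice for error $\eps$ with constant probability, whatever the dimension.

\paragraph{Learning the Named Classifier.}
To learn the names from coarse data alone, we need $\pi_{ij}>0$ for every pair, since otherwise classes $i$ and $j$ can be swapped without changing the data. This is far weaker than information preservation. For example, revealing one random bit of the binary expansion of $z-1$ gives $\pi_{ij}\ge1/\lceil\log_2k\rceil$. Our second result shows that this necessary condition suffices for efficient learning, with no visibility assumption. We state it for a wider family of annotators.

\begin{theorem}[Pairwise Separation Suffices]\label{thm:separate}
Consider a $\kappa$-conditioned model with $\Sigma=0$. Suppose that we observe $(x,S)$, where the set $S\subseteq[k]$ is independent of $x$ given $z$, and
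\begin{equation}\label{eq:sep}
\Pr[i\in S\mid z=i]\ \ge\ \Pr[j\in S\mid z=i]+\alpha\qquad\text{for all }i\ne j.
\end{equation}
There is an algorithm that, given $k,\kappa,\alpha,\eps,\delta$, uses $\poly(d,\kappa,1/\alpha,1/\eps,1/\delta)$ examples and time and, with probability at least $1-\delta$, outputs a multiclass linear classifier $h$ with $\Pr[h(x)\ne z]\le\eps$.
\end{theorem}

For partitions, \eqref{eq:sep} says exactly that $\pi_{ij}\ge\alpha$. When $S$ is a singleton, it is random classification noise with an unknown and possibly singular confusion matrix. For arbitrary weights the latter problem has SQ complexity $d^{\Omega(k)}$ at error $1/\poly(k)$~\cite{DIKZ25}, so SQ algorithms need some assumption on the weights. Theorem~\ref{thm:separate} shows that, for $k\le d$, every hard instance becomes easy after an inverse-polynomial random perturbation of its weights.

\begin{remark}[Scope]
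The degrees of our polynomial bounds are large, and we have not optimized them. We count arithmetic operations on real numbers; inverse-polynomial accuracy suffices in all spectral and convex computations. Our proofs use the Gaussian law of both the features and the score noise. They do not cover Gumbel noise, that is, multiclass logistic regression, for which Question~\ref{q:main} remains open.
\end{remark}

\subsection{Related Work}

The closest works are \cite{FKKT21} and \cite{DIKZ25}. Besides the lower bounds above, \cite{DIKZ25} give noise-tolerant learners for Gaussian multiclass classification whose running time is exponential in $k$. Polynomial-time learners under adversarial label noise, with error that grows with the noise rate, appear in~\cite{DIM26}. Without distributional assumptions, random noise is SQ-hard already for three classes~\cite{DMRT25}. Polynomial regression~\cite{KOS08} can predict a coarse bit under Gaussian features, but its exponent grows with $k$ and $1/\eps$ and it does not produce the fine classes. Subsequent work on coarse data has treated Gaussian mean estimation~\cite{KMZZZ26} and self-selection~\cite{KMZ25}. For self-selection and max-affine regression, Zhou~\cite{Zho26} recovers $k$ linear scores in time polynomial in $k$ when they are separated by a constant. There the learner sees the \emph{value} of the largest score and conditions on its being large. We see only one bit about its \emph{index}.

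Several ingredients of our proofs come from elsewhere. Integration by parts against the feature density is a standard source of moment equations~\cite{JSA15}. Shapes have been reconstructed from moments in~\cite{GLPR12,LP14}, in the latter through Stokes' theorem; the order of the moments used there grows with the number of vertices or the degree of the boundary. The vector fields tangent to all hyperplanes $s_i=s_j$ are classical in the theory of arrangements~\cite{Sai80,OT92}. Finding a hidden linear map through the infinitesimal symmetries of a function goes back at least to Kayal~\cite{Kay12}. We solve polynomial equations by linearization, as in~\cite{JLV23}. Section~\ref{sec:pac} uses the SQ elimination algorithm for conjunctions~\cite{Kea98} and Pisier's rotation argument~\cite{Pis86}. The main new step is Lemma~\ref{lem:isolation}, which shows that moments of \emph{constant} order control every facet separately.

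\section{Notation and Preliminaries}\label{sec:prelim}

We fix the scaling of Definition~\ref{def:kappa}. We write $A\lesssim B$, or $A=O^*(B)$, if $\|A\|\le(d\kappa)^CB$ for an absolute constant $C$. Since $d\ge k-1\ge2$, this notation absorbs constants and powers of $k$. Derivatives of non-smooth functions are taken in the sense of distributions, $\langle f,\psi\rangle$ is the pairing with a test function, and $\delta_0$ is the Dirac mass. Each stage of our algorithms uses fresh samples. All empirical averages have polynomially bounded variance, so Chebyshev's inequality and a union bound give any inverse-polynomial accuracy.

\paragraph{Geometry.}
Let $U$ be the row space of $W$ and $v_l$ the $l$-th column of $W^+$. Then
\begin{equation}\label{eq:dual}
w_i\cdot v_l=\one\{i=l\}-1/k,\qquad\|v_l\|\le1,\qquad\textstyle\sum_lv_l=0,
\end{equation}
and the projection of a vector $n$ onto $U$ is $\sum_l(n\cdot v_l)w_l$. We write $\partial_l=v_l\cdot\nabla$. All scores vanish at the \emph{apex} $x_0=-W^+b$. The vector $X$ has covariance $I+\Gamma$, where $\Gamma=W^+\Sigma(W^+)^T\preceq\kappa^2I$. We denote its density by $\phi$ and the standard Gaussian density by $\gamma$.

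For a pair $e=\{i,j\}$, taken in either order, let $n_e=(w_i-w_j)/\|w_i-w_j\|$ and $H_e=\{s_i=s_j\}=\{x:n_e\cdot x=t_e\}$. Let $\bar\sigma_e$ be the measure on $H_e$ with density $\phi$, and $\sigma_e$ its restriction to $F_e$. Let $\N_e$ be the law of $X$ conditioned on $H_e$. Then $\sigma_e\le\bar\sigma_e\le\N_e$, and $\N_e$ has covariance at least the identity on $n_e^\perp$. If $l\in e'\setminus e$, then $v_l\perp n_e$ and $|v_l\cdot n_{e'}|\ge1/(\sqrt2\kappa)$. Hence, for $e\neq e'$ and all $t\in\R$, $h>0$,
\begin{equation}\label{eq:angle}
\sin\angle(n_e,n_{e'})\ge\frac1{\sqrt2\kappa},\qquad\N_e\{x:|n_{e'}\cdot x-t|\le h\}\lesssim h .
\end{equation}

\paragraph{Signals.}
A \emph{signal} is an observed variable $y\in[0,1]$ that is independent of $x$ given $z$. We will use the $k$ signals $\one\{c\in S\}$, $c\in[k]$. For a signal $y$, let $a_i=\E[y\mid z=i]$, and let $g:\R^d\to[0,1]$ equal $a_i$ on the region $K_i$ where $s_i$ is largest. Then $\wt g(x):=\E[y\mid x]$ is the convolution $g*\N(0,\Gamma)$. With the jumps $J_e=a_i-a_j$, we have
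\begin{equation}\label{eq:grad}
\nabla g=\sum_eJ_e\,n_e\cdot(\text{surface measure on }F_e).
\end{equation}
We put $\beta_e=|J_e|m_e$. For partitions, the signal $\one\{i\in S\}$ has $|J_{ij}|=\pi_{ij}$. So every edge of $G_\beta$ has $\beta_e\ge\beta$ for one of our signals.

\medskip
We use the following known results.

\begin{fact}[\cite{CW01}]\label{fact:cw}
Under any Gaussian measure, a polynomial $R$ of degree at most two with $\|R\|_{L^2}>0$ satisfies $\Pr[|R|\le h\|R\|_{L^2}]=O(\sqrt h)$.
\end{fact}

\begin{fact}[\cite{BL96}]\label{fact:iso}
Let $F\subseteq P$ be polyhedra in a Euclidean space that carries a Gaussian measure with identity covariance. The smaller of the masses of $F$ and $P\setminus F$ is at most twice the integral of the Gaussian density over the part of the boundary of $F$ that is interior to $P$.
\end{fact}

\begin{fact}[\cite{Whi33,Sey81}]\label{fact:whitney}
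Suppose we are given the edges of a simple $3$-connected graph as abstract elements, together with an oracle that tells whether a set of edges is a forest. These data determine the graph up to renaming its vertices, and it can be computed in polynomial time.
\end{fact}

\section{Finding the Directions of the Boundary}\label{sec:normals}

Both theorems rest on the following proposition.

\begin{proposition}\label{prop:normals}
Let $y$ be a signal of a $\kappa$-conditioned model and let $\beta,\eta,\delta\in(0,1)$. With $\poly(d,\kappa,1/\beta,1/\eta,1/\delta)$ examples $(x,y)$ and time, Algorithm~\ref{alg:normals} outputs a list of unit vectors such that, with probability at least $1-\delta$,
\begin{enumerate}
\item every vector in the list is within $\eta$ of $\pm n_e$ for some pair $e$, and
\item every pair with $\beta_e\ge\beta$ is represented in this way.
\end{enumerate}
\end{proposition}

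We always take $\eta\le1/(100\kappa)$. By \eqref{eq:angle}, we can then remove duplicates so that each pair is represented at most once.

\subsection{Overview of the Proof of Proposition~\ref{prop:normals}}

The boundary between two groups may have $k^2/4$ facets, whose normals lie in a space of dimension $k-1$. A polynomial that vanishes on all these facets has degree at least $k^2/4$, so we cannot afford to search for one. However, there is a \emph{quadratic} vector field that is tangent to all of them. For any class $r$, let
\begin{equation}\label{eq:field}
V^r(x)=\sum_l\big(s_l(x)-s_r(x)\big)^2\,v_l .
\end{equation}
By \eqref{eq:dual}, $(w_i-w_j)\cdot V^r=(s_i-s_r)^2-(s_j-s_r)^2$, which vanishes on $H_{ij}$. So $V^r\cdot\nabla g=0$ by \eqref{eq:grad}. Gaussian noise turns this into a third-order equation for $\wt g$ with the same quadratic part.

We therefore compute all low-degree differential operators that annihilate $\wt g$, as far as moments of constant order can tell. Lemma~\ref{lem:isolation} shows that this test admits no harmful operators: the quadratic part of any operator that passes is nearly tangent to $n_e^\perp$ whenever $\beta_e\ge\beta$. Tangency to $n^\perp$ is a system of cubic equations in $n$. Lemma~\ref{lem:cubic} shows that the linearized system has only the expected solutions, and a random linear equation then picks them out one at a time.

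\paragraph{Operators.}
The \emph{degree} of an operator $\sum c_{\mathbf p\mathbf q}\,x^{\mathbf p}\nabla^{\mathbf q}$ is the largest $|\mathbf p|+|\mathbf q|$ that occurs. Let
\[
\mathcal O=\mathrm{span}\{x^{\mathbf p}\nabla^{\mathbf q}:\ |\mathbf p|+|\mathbf q|\le3,\ |\mathbf q|\ge1\},
\]
with the Euclidean norm on coefficients. The terms of $D\in\mathcal O$ with $|\mathbf p|=2$ form an operator $V_D(x)\cdot\nabla$, where $V_D$ is a homogeneous quadratic field. We write $V_D(p,p')$ for the associated symmetric bilinear map. Define the linear map
\[
MD=\big(\langle D\wt g,\nabla^{\mathbf q}\gamma\rangle\big)_{|\mathbf q|\le34},\qquad D\in\mathcal O .
\]
By integration by parts, each entry of the matrix $M$ is $\E[y\,P(x)]$ for a known polynomial $P$ of degree at most $37$. So we can estimate $M$.

\paragraph{Cubic forms.}
For a homogeneous quadratic field $V$ and $q_1,\dots,q_4\in\R^d$, define
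\[
C[V;q_1,q_2,q_3,q_4](n)=n\cdot V\big((n\cdot q_1)q_2-(n\cdot q_2)q_1,\ (n\cdot q_3)q_4-(n\cdot q_4)q_3\big).
\]
This is a cubic form in $n$, and it is linear in each of $V,q_1,\dots,q_4$. Both arguments of $V$ are orthogonal to $n$. A symmetric $3$-tensor $T$ acts linearly on cubic forms, with $\langle n^{\otimes3},C\rangle=C(n)$.

\begin{algo}[Boundary Directions]\label{alg:normals}
The parameters $0<\rho\le\nu<1$ are chosen in Section~\ref{sec:proof-normals}.
\begin{enumerate}
\item Compute $\wh M$ with $\|\wh M-M\|_{\mathrm{op}}\le\rho^2$. Let $\mathcal K\subseteq\mathcal O$ be the span of its right singular vectors with singular value at most $\rho$.
\item Let $\mathcal A$ map a symmetric $3$-tensor $T$ to the vector of all $\langle T,C[V_D;q_1,\dots,q_4]\rangle$. Here $D$ ranges over an orthonormal basis of $\mathcal K$, and $q_1,\dots,q_4$ range over the standard basis.
\item Draw $f,f'\sim\N(0,I_d)$ and let $f_\theta=f\cos\theta+f'\sin\theta$.
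\item For each $\theta$ in a grid on $[0,\pi]$ with spacing at most $\nu/(2\|f\|+2\|f'\|)$, find a unit tensor $T$ that minimizes $\|\mathcal AT\|^2+\|T(f_\theta,\cdot,\cdot)\|_F^2$. If the minimum is at most $\nu^2$, output the top left singular vector of $T$, viewed as a $d\times d^2$ matrix.
\end{enumerate}
\end{algo}

\subsection{Isolating a Facet}\label{sec:isolate}

We first remove the noise. For an operator $D$, let $D^\Gamma$ be obtained by substituting $x-\Gamma\nabla$ for $x$. This is well defined, since the components of $x-\Gamma\nabla$ commute.

\begin{lemma}[Removing the Noise]\label{lem:noise}
For every operator $D$ with polynomial coefficients and every $\mathbf q$, we have $\langle D\wt g,\nabla^{\mathbf q}\gamma\rangle=\langle D^\Gamma g,\nabla^{\mathbf q}\phi\rangle$. Moreover:
\begin{enumerate}
\item The map $D\mapsto D^\Gamma$ is a bijection of $\mathcal O$ that preserves $V_D$. The map and its inverse have norm $O^*(1)$.
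\item If $D\in\mathcal O$, and $L$ is an operator of degree at most $34$ with coefficients $O^*(1)$, then $|\langle LD^\Gamma g,\phi\rangle|\lesssim\|MD\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $x\,(f*\N(0,\Gamma))=((x-\Gamma\nabla)f)*\N(0,\Gamma)$ for every tempered distribution $f$. Derivatives commute with convolution. Hence $D\wt g=(D^\Gamma g)*\N(0,\Gamma)$, and the identity follows from $\gamma*\N(0,\Gamma)=\phi$.

The operator $(x-\Gamma\nabla)^{\mathbf p}\nabla^{\mathbf q}$ equals $x^{\mathbf p}\nabla^{\mathbf q}$ plus terms of no larger degree that have fewer factors of $x$ and still contain $\nabla^{\mathbf q}$. The inverse substitution uses $-\Gamma$. This proves the first item.

For the second, the adjoint of $L$ maps $\phi$ to $P\phi$, where $P$ is a polynomial of degree at most $34$ with coefficients $O^*(1)$. Using $x\phi=-(I+\Gamma)\nabla\phi$ repeatedly, we write $P\phi$ as a combination of the $\nabla^{\mathbf q}\phi$, $|\mathbf q|\le34$, with coefficients $O^*(1)$.
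\end{proof}

Next we choose coordinates adapted to a pair $e=\{i,j\}$. We use the gaps $u_l=s_i-s_l$ for $l\ne i$, together with orthonormal coordinates on $U^\perp$. Thus $x=x_0-\sum_{l\ne i}u_lv_l+x^\perp$. We call all coordinates other than $u_j$ \emph{tangential}. Writing $\partial_a=\sum_la_l\partial_l$, we have
\begin{equation}\label{eq:coords}
\partial_l=-\partial_{u_l}\quad(l\ne i),\qquad\partial_i=\sum_{l\ne i}\partial_{u_l},\qquad\partial_a=\sum_{l\ne i}(a_i-a_l)\,\partial_{u_l}.
\end{equation}
Let $\Phi=\max_ls_l$. By \eqref{eq:dual}, $\partial_l\Phi=\one_{K_l}-1/k$. Also $\one_{K_i}=\prod_{l\ne i}\one\{u_l\ge0\}$. Therefore
\begin{equation}\label{eq:potential}
g=\partial_a\Phi+\text{const},\qquad-\partial_i\partial_j\Phi=\mu:=\delta_0(u_j)\prod_{l\ne i,j}\one\{u_l\ge0\}.
\end{equation}
Here $\mu$ is the surface measure on $F_e$ divided by $\|w_i-w_j\|$. So the two derivatives $\partial_i\partial_j$ remove every facet except $F_e$.

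Let $\Theta=\sum_t t\,\partial_t$, where $t$ ranges over the tangential coordinates. Then $\Theta\mu=0$. Apply to $\mu$ a monomial operator with $p$ tangential factors and $q$ tangential derivatives. The result is an eigenvector of $\Theta$ with eigenvalue $p-q$, or zero.

\begin{lemma}[Isolation]\label{lem:isolation}
For every unit $D\in\mathcal O$, every pair $e$ and all unit vectors $p,p'\perp n_e$,
\[
\beta_e^5\,\big(n_e\cdot V_D(p,p')\big)^2\lesssim\|MD\| .
\]
\end{lemma}
\begin{proof}
Operators in $\mathcal O$ annihilate constants, so $D^\Gamma g=D^\Gamma\partial_a\Phi$. Apply $\partial_i^3\partial_j^3$ and expand by the Leibniz rule. The coefficients of $D^\Gamma$ have degree at most two, so in each non-zero term at least one $\partial_i$ and one $\partial_j$ reach $\Phi$. By \eqref{eq:potential},
\[
\partial_i^3\partial_j^3D^\Gamma g=-D'\mu,\qquad D'=(V_D\cdot\nabla)\,\partial_a\partial_i^2\partial_j^2+D'',
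\]
where $D''$ has order at most $8$ and coefficients of degree at most one.

Write $D'$ in our coordinates. Then $D'\mu$ is a sum of eigenvectors of $\Theta$ with eigenvalues in $\{-8,\dots,2\}$. The eigenvalue $2$ requires two tangential factors and no tangential derivative, so $D''$ does not contribute to it. Let
\[
R(x)=n_e\cdot V_D(x-x_0+u_jv_j),
\]
which is the part of $n_e\cdot V_D(x)$ that is quadratic in the tangential coordinates. The coefficient of $\partial_{u_j}$ in $V_D\cdot\nabla$ is $(w_i-w_j)\cdot V_D$. So, by \eqref{eq:coords}, the component of $D'\mu$ with eigenvalue $2$ is $\|w_i-w_j\|\,J_e\,R\,\partial_{u_j}^6\mu$. Now let
\[
L=R\,u_j^6\ \prod_{m=-8}^{1}\frac{\Theta-m}{2-m}\ \partial_i^3\partial_j^3 .
\]
This operator has degree at most $2+6+20+6=34$ and coefficients $O^*(1)$. Since $u^6\delta_0^{(6)}(u)=720\,\delta_0(u)$, we obtain
\begin{equation}\label{eq:key}
\langle LD^\Gamma g,\phi\rangle=-720\,J_e\int R^2\,d\sigma_e .
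\end{equation}
By Lemma~\ref{lem:noise}, the left side is $O^*(\|MD\|)$.

It remains to bound the integral from below. Let $\|R\|$ be the norm of $R$ in $L^2(\N_e)$. If $\|R\|>0$, then Fact~\ref{fact:cw} gives $\N_e\{|R|\le c\,m_e^2\|R\|\}\le m_e/2$ for an absolute constant $c>0$. The measure $\sigma_e\le\N_e$ has total mass $m_e$, so $\int R^2d\sigma_e\ge c^2m_e^5\|R\|^2/2$. The variance of a quadratic polynomial under a Gaussian with covariance at least the identity is at least the squared Frobenius norm of its quadratic part. Hence $\|R\|\ge|n_e\cdot V_D(p,p')|$. Finally, $|J_e|m_e^5\ge\beta_e^5$ because $|J_e|\le1$.
\end{proof}

\subsection{Solving the Cubic Equations}

\begin{lemma}[Solutions of the Linearized System]\label{lem:cubic}
Assume $\|\wh M-M\|_{\mathrm{op}}\le\rho^2$. If $T$ is a unit symmetric tensor with $\|\mathcal AT\|\le\nu$, then there are scalars $c_{ij}$ such that
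\[
T=\sum_{i<j}c_{ij}(w_i-w_j)^{\otimes3}+O^*(\nu).
\]
\end{lemma}
\begin{proof}
Call a cubic form $C$ \emph{small} if $|\langle T,C\rangle|\lesssim\nu$. Consider a vector field of degree two with coefficients $O^*(1)$ that is tangent to every $H_e$, and let $V$ be its quadratic part. By \eqref{eq:grad} and Lemma~\ref{lem:noise}, there is $D\in\mathcal O$ with $MD=0$, $V_D=V$ and $\|D\|\lesssim1$. Since $\|\wh MD\|\le\rho^2\|D\|$, the distance from $D$ to $\mathcal K$ is at most $\rho\|D\|\lesssim\nu$. By multilinearity, $C[V;q_1,\dots,q_4]$ is small whenever $\|q_1\|,\dots,\|q_4\|\le1$.

Put $\xi_l=n\cdot v_l$, so that $\sum_l\xi_l=0$. Let $V$ be the quadratic part of the field \eqref{eq:field}. For distinct indices different from $r$, \eqref{eq:dual} gives
\[
C[V;v_j,v_i,v_j,v_i]=\xi_i\xi_j(\xi_i+\xi_j),\qquad C[V;v_j,v_i,v_l,v_i]=\xi_i\xi_j\xi_l .
\]
As $r$ is arbitrary, these forms are small for all distinct $i,j,l$. (When $k=3$, the second form is the negative of the first.) Next, let $q\perp U$ and $q'$ be unit vectors, and choose a unit vector $q''\perp q'$. The field $V(x)=(q''\cdot x)^2q$ is tangent to every $H_e$, and $C[V;q',q'',q',q'']=(n\cdot q)(n\cdot q')^2$. So this form is small too.

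All three kinds of forms vanish at $n=w_i-w_j$, where $\xi_i=1$, $\xi_j=-1$ and the other $\xi_l$ are zero. For $i<j$, let $c_{ij}=-\langle T,\xi_i^2\xi_j\rangle$, and let $T'=T-\sum_{i<j}c_{ij}(w_i-w_j)^{\otimes3}$. Then $T'$ is $O^*(\nu)$ on the three kinds of forms, and it vanishes on $\xi_i^2\xi_j$ for $i<j$. Hence it is $O^*(\nu)$ on $\xi_i\xi_j^2$, and so also on $\xi_i^3=-\sum_{j\ne i}\xi_i^2\xi_j$. By polarization, it is $O^*(\nu)$ on the product of $n\cdot q$ with any quadratic form of norm $O^*(1)$. Since $n=\sum_l\xi_lw_l+n^\perp$ with $n^\perp\perp U$, every cubic monomial in $n$ is a combination of the forms just listed, with coefficients $O^*(1)$. Thus $\|T'\|\lesssim\nu$.
\end{proof}

\subsection{The Proof of Proposition~\ref{prop:normals}}\label{sec:proof-normals}

For $e\ne e'$, the quantity $(f_\theta\cdot n_e)(f_{\theta+\pi/2}\cdot n_{e'})-(f_{\theta+\pi/2}\cdot n_e)(f_\theta\cdot n_{e'})$ does not depend on $\theta$. It is distributed as $\sin\angle(n_e,n_{e'})$ times the determinant of a standard Gaussian $2\times2$ matrix, and that determinant has density $e^{-|t|}/2$. By \eqref{eq:angle}, with probability at least $1-\delta/2$ all these quantities have absolute value $\gtrsim\delta$, and $\|f\|+\|f'\|\lesssim\delta^{-1/2}$. On this event there is $\Delta\gtrsim\delta^{3/2}$ such that, for every $\theta$, at most one pair $e$ satisfies $|f_\theta\cdot n_e|\le\Delta$. We assume this event and the success of Step~1. We take $\nu=\eta\delta^2(d\kappa)^{-C}$ and $\rho=\beta^5\nu^2(d\kappa)^{-C}$ for a large constant $C$.

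Suppose that Step~4 accepts $T$ at the angle $\theta$. By Lemma~\ref{lem:cubic} and \eqref{eq:dual},
\[
T(f_\theta,v_i,v_j)=-c_{ij}\,f_\theta\cdot(w_i-w_j)+O^*(\nu\delta^{-1/2}).
\]
The left side is at most $\nu$ in absolute value. So $|c_e|\lesssim\nu/\delta^2$ for every pair with $|f_\theta\cdot n_e|>\Delta$. Since $\|T\|=1$, there must be a pair $e$ with $|f_\theta\cdot n_e|\le\Delta$, and $T=\pm n_e^{\otimes3}+O^*(\nu/\delta^2)$. The top singular vector of $T$ is then within $\eta$ of $\pm n_e$. This proves the first item.

Now let $\beta_e\ge\beta$. Every unit $D\in\mathcal K$ has $\|MD\|\le2\rho$. By Lemma~\ref{lem:isolation}, $\|\mathcal An_e^{\otimes3}\|=O^*(\sqrt{\rho/\beta^5})$, which is at most $\nu/2$. Some grid point has $|f_\theta\cdot n_e|\le\nu/2\le\Delta$. At this point the tensor $n_e^{\otimes3}$ shows that the minimum is at most $\nu^2$. So Step~4 accepts, and by the previous paragraph its output represents $e$. \qed

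\section{Recovering the Fine Model}\label{sec:recover}

In this section we prove Theorem~\ref{thm:recover}. Here $\lesssim$ and $O^*$ also hide constant powers of $1/\beta$, and $\eta$ is a small accuracy parameter fixed at the end. We run Algorithm~\ref{alg:normals} on each of the $k$ signals and merge the lists. This gives unit vectors $\wh n_e$ within $\eta$ of $\pm n_e$, one for each edge of a graph $G\supseteq G_\beta$ on $[k]$. We do not yet know which two classes a given vector belongs to.

\subsection{The Weights}

\begin{lemma}\label{lem:weights}
In polynomial time we can compute $\wh W$ with $\wh W^T\one=0$ such that, after a permutation of the classes, $\wh W=\lambda W+O^*(\eta)$ for one of the two values $\lambda=\pm1/\|W\|_F$.
\end{lemma}
\begin{proof}
The normals along a cycle are linearly dependent. Consider instead a forest and one of its edges $e$. Delete $e$, and let $B$ be the component of one of its endpoints. The vector $\sum_{l\in B}v_l$ has norm at most $k$ and is orthogonal to the normals of all other edges of the forest. Its inner product with $n_e$ is at least $1/(\sqrt2\kappa)$ in absolute value. So the Gram matrix of the normals of a forest has least eigenvalue $\gtrsim1$. For small $\eta$, the vectors $\wh n_e$ therefore tell us which sets of edges are forests. Since $G$ is $3$-connected, Fact~\ref{fact:whitney} recovers $G$ up to the names of its vertices.

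Among matrices of Frobenius norm one whose rows sum to zero, let $\wh W$ minimize
\[
\sum_{e=\{i,j\}\in G}\big\|(I-\wh n_e\wh n_e^T)(\wh w_i-\wh w_j)\big\|^2 .
\]
This is an eigenvector computation. The matrix $W/\|W\|_F$ has value $O^*(\eta^2)$. Hence $\wh w_i-\wh w_j=\lambda_e(w_i-w_j)+O^*(\eta)$ on every edge, for some scalars $\lambda_e$. Two edges $e,e'$ at a vertex $i$ lie on a common simple cycle, because $G-i$ is connected. Summing our relations around this cycle and taking the inner product with $v_i$ gives $|\lambda_e-\lambda_{e'}|\lesssim\eta$. By connectivity, all $\lambda_e$ agree up to $O^*(\eta)$. So $\wh W$ is within $O^*(\eta)$ of a multiple of $W$, and $\|\wh W\|_F=1$ determines this multiple up to sign.
\end{proof}

\subsection{The Biases and the Noise}

The field $x-x_0$ is tangent to every $H_e$, so $(x-x_0)\cdot\nabla g=0$. For a point $x'$ and a symmetric matrix $\Gamma'$, let $D_{x',\Gamma'}=(x-x')\cdot\nabla+\tr(\Gamma'\nabla^2)\in\mathcal O$. Then
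\begin{equation}\label{eq:euler}
(D_{x',\Gamma'})^\Gamma g=Qg,\qquad Q=(x_0-x')\cdot\nabla+\tr\big((\Gamma'-\Gamma)\nabla^2\big).
\end{equation}
In particular, $MD_{x_0,\Gamma}=0$ for every signal. We estimate the matrix $M$ of each signal within $\eta$. We then minimize the largest of the norms $\|\wh MD_{x',\Gamma'}\|$ over $\|x'\|\le\kappa\sqrt k$ and $0\preceq\Gamma'\preceq\kappa^2I$, fixing $\Gamma'=0$ if it is known that $\Sigma=0$. This is a convex program, and $(x_0,\Gamma)$ is feasible. So its solution satisfies $\|MD_{x',\Gamma'}\|\lesssim\eta$ for every signal. Set $\wh b=-\wh Wx'$ and $\wh\Sigma=\wh W\Gamma'\wh W^T$.

\begin{lemma}\label{lem:bias}
We have $\wh b=\lambda b+O^*(\eta)$ and $\wh\Sigma=\lambda^2\Sigma+O^*(\eta)$.
\end{lemma}
\begin{proof}
Fix an edge $e=\{i,j\}$ of $G_\beta$ and a signal with $\beta_e\ge\beta$, so that $|J_e|,m_e\ge\beta$. Use the coordinates of Section~\ref{sec:isolate}. On functions of the gaps, $Q$ acts as $\sum_lh_l\partial_{u_l}+\sum_{l,m}B_{lm}\partial_{u_l}\partial_{u_m}$, where
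\[
h_l=(w_i-w_l)\cdot(x_0-x'),\qquad B_{lm}=(w_i-w_l)^T(\Gamma'-\Gamma)(w_i-w_m).
\]
By \eqref{eq:potential}, $-\partial_i\partial_jQg=Q\partial_a\mu$. This is a combination of the derivatives $\partial_u^{\mathbf q}\mu$ with $|\mathbf q|\le3$. Each of them is a joint eigenvector of the operators $\theta_l=u_l\partial_{u_l}$, with eigenvalue $-1-\mathbf q_j$ for $l=j$ and $-\mathbf q_l$ otherwise. For $l\notin e$, each of the following terms is the only one with the listed eigenvalues. Its coefficient comes from \eqref{eq:coords}.
\[
\begin{array}{l|l|l}
\text{term}&\text{eigenvalues}&\text{coefficient}\\\hline
\partial_{u_j}^2\mu&\theta_j=-3,\ \Theta=0&J_eh_j\\
\partial_{u_j}^3\mu&\theta_j=-4&J_eB_{jj}\\
\partial_{u_j}^2\partial_{u_l}\mu&\theta_j=-3,\ \theta_l=-1&2J_eB_{jl}+(a_i-a_l)B_{jj}
\end{array}
\]
Each operator in the middle column takes at most four eigenvalues here. So a product of at most two cubic interpolation polynomials in these operators extracts the term. We then multiply by $u_j^{\mathbf q_j}$ and pair with $\phi$. The result is the coefficient times a number of absolute value $\gtrsim m_e$ in the first two rows, and $\gtrsim m_{ijl}$ in the third. The whole operator applied to $Qg$ has degree at most $17$, so Lemma~\ref{lem:noise} bounds the result by $O^*(\eta)$. Hence $|h_j|,|B_{jj}|\lesssim\eta$, and $|B_{jl}|\lesssim\eta$ if $m_{ijl}\ge\beta$.

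The entries of $W(x_0-x')$ thus differ by $O^*(\eta)$ along the edges of a connected graph, and they sum to zero. So $Wx'=Wx_0+O^*(\eta)=-b+O^*(\eta)$, which proves the first claim.

The second claim is trivial if $\Sigma=0$ is known. Otherwise, we show that $(w_j-w_l)^T(\Gamma'-\Gamma)(w_j-w_l)=O^*(\eta)$ for every pair. We have just proved this for edges. For a non-adjacent pair, take the common neighbor $i$ from Definition~\ref{def:visible}. The quantity then equals $B_{jj}-2B_{jl}+B_{ll}=O^*(\eta)$. Finally, a symmetric matrix $Z$ with $Z\one=0$ equals $-\frac12PZ'P$, where $P=I-\one\one^T/k$ and $Z'_{jl}=Z_{jj}-2Z_{jl}+Z_{ll}$. Applying this to $Z=W(\Gamma'-\Gamma)W^T$ gives $W\Gamma'W^T=W\Gamma W^T+O^*(\eta)=\Sigma+O^*(\eta)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:recover}}

It remains to find the sign of $\lambda$, that is, to tell the largest score from the smallest. Define the operators $Y_l=s_l(x)+\sum_m\Sigma_{lm}\partial_m$. Since $\Gamma w_l=\sum_m\Sigma_{lm}v_m$, the operator $Y_l^\Gamma$ is multiplication by $s_l$. Fix a signal, a pair $e=\{i,j\}$ and a third class $l$. By \eqref{eq:coords} and \eqref{eq:potential}, $u_j\partial_i\partial_jg=-u_j\partial_a\mu=J_e\mu$. Lemma~\ref{lem:noise} then gives
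\begin{align*}
I_0&:=\langle(Y_i-Y_j)\partial_i\partial_j\wt g,\gamma\rangle=\frac{J_e\,m_e}{\|w_i-w_j\|},\\
I_1&:=\langle(Y_i-Y_l)(Y_i-Y_j)\partial_i\partial_j\wt g,\gamma\rangle=\frac{J_e}{\|w_i-w_j\|}\int u_l\,d\sigma_e .
\end{align*}
On $F_e$ we have $u_l\ge0$, and \eqref{eq:angle} gives $\int u_l\,d\sigma_e\gtrsim m_e^2$. So $I_0I_1\ge0$ always, and $I_0I_1\gtrsim1$ when $\beta_e\ge\beta$. The sum $I$ of these products over all signals and all triples $i,j,l$ therefore satisfies $I\gtrsim1$.

If we build the same operators from $(\lambda W,\lambda b,\lambda^2\Sigma)$, then $Y_l$ becomes $\lambda Y_l$ and $\partial_l$ becomes $\partial_l/\lambda$. The sum becomes $I/\lambda$. Building them from $(\wh W,\wh b,\wh\Sigma)$ instead changes their coefficients by $O^*(\eta)$, since $\wh W$ and $\lambda W$ both have range $\one^\perp$ and least non-zero singular value $\gtrsim1$. Each pairing has the form $\E[yP(x)]$ for a known polynomial $P$. So we can estimate $I/\lambda$ within $O^*(\eta)$ and read off the sign of $\lambda$. If it is negative, we negate $\wh W$ and $\wh b$. All parameters are now within $O^*(\eta)$ of their targets, with $\lambda=1/\|W\|_F$.

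For the total variation bound, couple the two models by using the same $x$ and the noise vectors $\lambda\Sigma^{1/2}\xi$ and $\wh\Sigma^{1/2}\xi$, with $\xi\sim\N(0,I_k)$. Since $\|\wh\Sigma^{1/2}-\lambda\Sigma^{1/2}\|_{\mathrm{op}}^2\le\|\wh\Sigma-\lambda^2\Sigma\|_{\mathrm{op}}$, the noisy scores differ by $O^*(\eta)$ in mean square. Each gap between two true noisy scores has density $O^*(1)$. So the labels differ with probability $O^*(h+\eta/h^2)$ for every $h>0$, which is $O^*(\eta^{1/3})$ for $h=\eta^{1/3}$. Taking $\eta=\eps^3(\beta/(d\kappa))^C$ for a large constant $C$ completes the proof. \qed

\section{Learning without Visibility}\label{sec:pac}

From now on $\Sigma=0$, so that $\wt g=g$ and $\phi=\gamma$. Without visibility the weights need not be identifiable. We show that the regression function of any signal can still be learned.

\begin{proposition}\label{prop:regression}
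Let $y$ be a signal of a $\kappa$-conditioned model with $\Sigma=0$. With $\poly(d,\kappa,1/\eps,1/\delta)$ examples and time, we can compute a function $\wh g$, which can be evaluated in polynomial time, such that $\E|\wh g(x)-g(x)|\le\eps$ with probability at least $1-\delta$.
\end{proposition}

We first simulate statistical queries on individual facets and use them to learn the shape of each facet. This gives an approximation of $\nabla g$, which we then integrate. Throughout, $\tau\le(d\kappa)^{-C}$ is a small parameter, where $C$ is a large constant.

\subsection{Statistical Queries on a Facet}

\begin{lemma}[Facet Queries]\label{lem:query}
Let $h\in(0,1)$, let $\wh n$ be a unit vector with $\|\wh n-n_e\|\le h^2$, and let $\psi:\R^d\to[0,1]$ be $1$-Lipschitz. Put $\chi(r)=\max(0,1-|r|)$ and $\Psi(x)=\chi\big((\wh n\cdot x-t)/h\big)\,\psi(x)\,\wh n$. Then
\[
\E\big[y\,(x\cdot\Psi(x)-\mathrm{div}\,\Psi(x))\big]=J_e\,\chi\Big(\frac{t_e-t}h\Big)\int\psi\,d\sigma_e+O^*(h).
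\]
\end{lemma}
\begin{proof}
By \eqref{eq:grad} and integration by parts, the left side is $\sum_{e'}J_{e'}\int n_{e'}\cdot\Psi\,d\sigma_{e'}$. Replacing $\wh n$ by $n_e$ changes $\Psi(x)$ by at most $h(1+\|x\|)$, and so changes the sum by $O^*(h)$. After this replacement, the term $e'=e$ is the stated one. Every other term is $O^*(h)$ by \eqref{eq:angle}.
\end{proof}

Apply Proposition~\ref{prop:normals} with $\beta=\tau$ and $\eta=\tau^8$, and order each represented pair so that its vector $\wh n_e$ is close to $+n_e$. To find $t_e$, we use Lemma~\ref{lem:query} with $\psi=1$ and $h=\tau^4$, for all $t$ in a grid of spacing $h/2$ on $[-2\kappa,2\kappa]$. If some estimate has absolute value at least $\tau/2$, we keep the pair and let $\wh t_e$ be that grid point. Then $|\wh t_e-t_e|\le\tau^4$. The set $\mathcal E$ of kept pairs contains every pair with $\beta_e\ge\tau$, because $\chi\ge3/4$ at some grid point.

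For $e\in\mathcal E$, put $\ell_e(x)=n_e\cdot x-t_e$ and $\wh\ell_e(x)=\wh n_e\cdot x-\wh t_e$. (We use the notation $\ell_e$ for the other pairs as well.) Then
\begin{equation}\label{eq:close}
|\wh\ell_e(x)-\ell_e(x)|\le\tau^4(1+\|x\|).
\end{equation}
Lemma~\ref{lem:query}, now with $h=\tau^2$ and $t=\wh t_e$, lets us estimate $J_e\int\psi\,d\sigma_e$ within $\tau/2$ for any $1$-Lipschitz $\psi$ with values in $[0,1]$.

\subsection{Learning the Facets}

Fix $e\in\mathcal E$. A \emph{literal} is one of the functions $L=\pm\wh\ell_{e'}$ with $e'\in\mathcal E\setminus\{e\}$. We accept $L$ if the estimate for $\psi=\min(1,\max(0,-L))$ has absolute value at most $\tau$. Let $\wh F_e\subseteq\R^d$ be the set on which all accepted literals are non-negative.

\begin{lemma}\label{lem:facet}
If $\beta_e\ge\tau^{1/4}/2$, then $|J_e|\,\bar\sigma_e(F_e\triangle\wh F_e)\lesssim\sqrt\tau$.
\end{lemma}

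The facet may have constraints that correspond to no literal. The following claim will show that they are negligible.

\begin{claim}\label{claim:ridge}
For distinct classes $i,j,l$, we have $m_{ijl}^2\lesssim m_{il}$.
\end{claim}
\begin{proof}
For $r\ge0$, the translate $F_{ijl}-rv_j$ lies in $F_{il}$. As $r$ grows, it moves away from the affine hull of $F_{ijl}$ at speed at least $|v_j\cdot n_{ij}|\gtrsim1$. So $m_{il}\gtrsim\int_0^\infty f(r)\,dr$, where $f(r)$ is the integral of $\gamma$ over the translate. The function $f$ is $O(1)$-Lipschitz, because the integral of $|v_j\cdot\nabla\gamma|$ over any affine subspace of codimension two is $O(1)$. Since $f\ge0$ and $f(0)=m_{ijl}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:facet}]
Let $e=\{i,j\}$. By \eqref{eq:angle}, every literal has slope $\gtrsim1$ along $H_e$, so $\bar\sigma_e\{|L|\le\sqrt\tau\}\lesssim\sqrt\tau$. If $L$ is accepted, Markov's inequality gives $|J_e|\,\sigma_e\{L<-\sqrt\tau\}\le2\sqrt\tau$. Summing over literals, $|J_e|\,\bar\sigma_e(F_e\setminus\wh F_e)\lesssim\sqrt\tau$.

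Inside $H_e$, the facet is defined by the constraints $s_i\ge s_l$, or equivalently $s_j\ge s_l$, for $l\notin e$. Call $l$ \emph{found} if $\{i,l\}$ or $\{j,l\}$ belongs to $\mathcal E$. Let $P\subseteq H_e$ be the polyhedron defined by the constraints of the found classes, so that $F_e\subseteq P$. By \eqref{eq:close}, the literal that approximates such a constraint is accepted, and it disagrees with the constraint on a set of $\bar\sigma_e$-mass $O^*(\tau)$. Hence $\bar\sigma_e(\wh F_e\setminus P)\lesssim\tau$.

Suppose that $l$ is not found. By the triangle inequality, one of the two pairs $\{i,l\}$, $\{j,l\}$, say $e'$, has $|J_{e'}|\ge|J_e|/2$. Since $e'\notin\mathcal E$, we have $|J_{e'}|m_{e'}<\tau$. Claim~\ref{claim:ridge} gives $(J_em_{ijl})^2\lesssim J_e^2m_{e'}\le2\tau$. The boundary of $F_e$ in the interior of $P$ is covered by the ridges $F_{ijl}$ of the classes that are not found. So Fact~\ref{fact:iso}, applied in $H_e$, yields
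\[
|J_e|\min\big(m_e,\ \bar\sigma_e(P\setminus F_e)\big)\lesssim\sqrt\tau .
\]
Since $|J_e|m_e\ge\tau^{1/4}/2$ and $\tau$ is small, the minimum is attained by the second term. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Integrating the Gradient: Proof of Proposition~\ref{prop:regression}}

Let $g_\tau(x)=\E_\xi g(x+\tau\xi)$, where $\xi\sim\N(0,I_d)$. Each hyperplane $H_e$ separates $x$ from $x+\tau\xi$ with probability $O(\tau)$, so $\E|g-g_\tau|\lesssim\tau$. Let $\omega$ be the density of $\N(0,\tau^2)$ and $\Pi_e$ the orthogonal projection onto $H_e$. Convolving \eqref{eq:grad} gives
\[
\nabla g_\tau=\sum_eJ_e\,q_e\,n_e,\qquad q_e(x)=\omega(\ell_e(x))\,\Pr_\xi[\Pi_e(x+\tau\xi)\in F_e].
\]
For $e\in\mathcal E$, put $\wh q_e(x)=\omega(\wh\ell_e(x))\,\one\{x\in\wh F_e\}$.

\begin{claim}\label{claim:q}
For every pair, $\E q_e=m_e+O^*(\tau)$. For $e\in\mathcal E$, we have $\E|q_e-\wh q_e|\le\bar\sigma_e(F_e\triangle\wh F_e)+O^*(\tau)$.
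\end{claim}
\begin{proof}
The function $\omega$ is $O(\tau^{-2})$-Lipschitz. By \eqref{eq:close}, replacing $\omega(\wh\ell_e)$ by $\omega(\ell_e)$ costs $O^*(\tau^2)$. Write $x=x'+rn_e$ with $x'\in H_e$. The measure $\omega(\ell_e(x))\gamma(x)\,dx$ is within $O(\tau)$ in total variation of $\bar\sigma_e(dx')\,\omega(r)\,dr$. Each of $F_e$ and $\wh F_e$ is defined by at most $k^2$ inequalities with unit normals and slope $\gtrsim1$ along $H_e$. So, outside an event of mass $O^*(\tau)$, we have $\Pi_e(x+\tau\xi)\in F_e$ exactly when $x'\in F_e$, and $x\in\wh F_e$ exactly when $x'\in\wh F_e$. Both statements follow.
\end{proof}

For $e\in\mathcal E$, let $B_e$ be our estimate of $J_em_e$, obtained with $\psi=1$. Let $\wh m_e$ be a Monte Carlo estimate of $\E\wh q_e$ within $\tau$. Define the vector field
\[
\wh V=\sum_{e\in\mathcal E:\ |B_e|\ge\tau^{1/4}}\frac{B_e}{\wh m_e}\,\wh q_e\,\wh n_e .
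\]
For a pair in this sum, Lemma~\ref{lem:facet} and Claim~\ref{claim:q} give $|J_e|\E|q_e-\wh q_e|\lesssim\sqrt\tau$. Hence $J_e\wh m_e$, $J_em_e$ and $B_e$ all agree up to $O^*(\sqrt\tau)$. It follows that $\wh m_e\ge\tau^{1/4}/2$, that $|B_e/\wh m_e|\le2$, and that $|B_e/\wh m_e-J_e|\E\wh q_e\lesssim\sqrt\tau$. Every pair outside the sum has $|J_e|\E q_e\lesssim\tau^{1/4}$. Altogether,
\[
\E\|\wh V-\nabla g_\tau\|\lesssim\tau^{1/4},\qquad\sup_x\|\wh V(x)\|\lesssim1/\tau .
\]

We integrate along Gaussian rotations, as in~\cite{Pis86}. For a bounded vector field $V$, let
\[
(\mathcal PV)(x)=\int_0^{\pi/2}\E_{x'\sim\N(0,I)}\big[V(x\sin\theta+x'\cos\theta)\cdot(x\cos\theta-x'\sin\theta)\big]\,d\theta .
\]
The fundamental theorem of calculus gives $\mathcal P\nabla g_\tau=g_\tau-\E g_\tau$. When $x$ is a standard Gaussian, $x\sin\theta+x'\cos\theta$ and $x\cos\theta-x'\sin\theta$ are independent standard Gaussians. So $\E|\mathcal PV|\le2\E\|V\|$. Therefore $\E y+\mathcal P\wh V$ is within $O^*(\tau^{1/4})$ of $g$ in $L^1$.

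To obtain $\wh g$, we replace $\E y$ by an empirical mean, and we replace the integral in $\mathcal P\wh V$ by a Monte Carlo average over $N$ stored draws of $(\theta,x')$. The latter adds expected squared error $O^*(1/(N\tau^2))$. It suffices to take $\tau=\eps^4(d\kappa)^{-C}$ and $N$ polynomially large. \qed

\subsection{The Proof of Theorem~\ref{thm:separate}}

Let $g_c$ be the regression function of the signal $\one\{c\in S\}$. By \eqref{eq:sep}, on $K_i$ we have $g_i\ge g_j+\alpha$ for all $j\ne i$. Use Proposition~\ref{prop:regression} to learn each $g_c$ with $L^1$ error $\eps'$. The classifier $\argmax_c\wh g_c(x)$ errs only if $|\wh g_c(x)-g_c(x)|\ge\alpha/2$ for some $c$. By Markov's inequality, this has probability at most $2k\eps'/\alpha$.

To obtain a linear classifier, we draw $N=\poly(d,1/\eps,1/\delta)$ fresh Gaussian points and label them with this classifier. For $\eps'=\alpha\delta/(8kN)$, all these labels are correct except with probability $\delta/4$. Linear programming then finds a consistent multiclass linear classifier. By the standard generalization bound for this class~\cite[Chapter~29]{SB14}, its error is at most $\eps$ except with probability $\delta/4$. \qed

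\appendix
\section{Well-Conditioned Models Are Visible}

We show that visibility holds automatically when $\kappa$ is constant. Weights with constant condition number are common: independent Gaussian weights with $d\ge2k$ have this property with high probability.

\begin{lemma}\label{lem:mass}
In a $\kappa$-conditioned model, all $m_{ij}$ and $m_{ijl}$ are at least $k^{-O(\kappa^4)}$.
\end{lemma}
\begin{proof}
Let $A$ be a set of two or three classes, and let $L$ be the linear subspace on which the functions $w_i\cdot x$, $i\in A$, agree. Let $R=C\kappa^2\sqrt{\log k}$ for a large constant $C$, and put $x^*=\sum_{i\in A}(R+\kappa-b_i)v_i$. Then $\|x^*\|=O(R)$. By \eqref{eq:dual}, the scores of $A$ tie at $x^*$ and exceed all other scores by at least $R$. Hence $x^*+B\subseteq F_A$, where
\[
B=\{p\in L:\ |(w_i-w_l)\cdot p|\le R\text{ for all }i,l\}.
\]
The set $B$ is symmetric. Since $I+\Gamma\succeq I$, we have $\phi(x^*+p)+\phi(x^*-p)\ge2e^{-\|x^*\|^2/2}\phi(p)$. So $m_A\ge e^{-O(R^2)}\int_B\phi$.

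The integral of $\phi$ over $L$ is the density at zero of a one- or two-dimensional marginal of $X$, so it is at least $1/(2\pi(1+\kappa^2))$. Conditioned on $X\in L$, each $(w_i-w_l)\cdot X$ is a centered Gaussian with variance at most $2\kappa^2(1+\kappa^2)$. By a union bound, $B$ carries at least half of the integral over $L$. The lemma follows.
\end{proof}

\begin{corollary}[One Coarse Bit Suffices]\label{cor:bit}
Let the model be $\kappa$-conditioned, and let $\pi$ be a single partition of $[k]$ into two groups of size at least three. The guarantee of Theorem~\ref{thm:recover} can be achieved with $k^{O(\kappa^4)}\poly(d,1/\eps,1/\delta)$ examples and time.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:mass}, for some $\beta=k^{-O(\kappa^4)}$ the graph $G_\beta$ is the complete bipartite graph between the two groups, and every ridge has mass at least $\beta$. This graph is $3$-connected, and any two non-adjacent vertices have a common neighbor. So the model is $\beta$-visible.
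\end{proof}

\end{document}
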